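# Acceleration by Delayed Information in Relaxed Asynchronous Iterations for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the asynchronous multisplitting iteration of Bai and Huang can be when its delays are chosen in the most favourable way. Consider symmetric H-matrices with positive diagonal elements and absolute Jacobi radius at most $\rho\in[1/2,1)$. Let the relaxation parameters exceed their underrelaxation limits by at most $a\in[0,1]$. Then the best convergence rate per global iteration that can be guaranteed on this class is $\sqrt{(1-\rho)(1-\rho+a)}$, up to absolute constants. No compatible multisplitting and no schedule does better, even if it is chosen with knowledge of the solution. The rate is attained when each processor extrapolates from a deliberately outdated value of its own variables. For this iteration we also prove global convergence and find the exact convergence factor in an explicit parameter range.

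*Key words:* Linear complementarity problem, Matrix multisplitting, Asynchronous iteration, Delayed information, Optimal convergence rate.

## 1. Introduction

Given $M=(m_{kj})\in L(R^n)$ and $q\in R^n$, the linear complementarity problem (LCP) asks for a vector $z$ with

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^T(Mz+q)=0 .$$

For H-matrices with positive diagonal elements, Bai and Huang [1] studied asynchronous multisplitting methods. In their Method II a processor reads possibly outdated data, performs two projected sweeps, and extrapolates with a factor $\beta$. As in the linear theory of Chazan and Miranker [2], convergence is required for every schedule. This allows only a small overrelaxation, of order $1-\rho$ in [1, Theorem 4.3], where $\rho$ is the spectral radius of the absolute Jacobi matrix.

Two features of [1] suggest the opposite question. Its tables report speed-ups well above two on two processors. Also, its extrapolation formula (3.5) starts from the value that the processor *read*, not from the current value, so that a delay acts as a momentum term. **How much can the best schedule gain from a given amount of overrelaxation?**

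There is related work on helpful delays. Mitliagkas, Zhang, Hadjis and Ré [9] interpreted random staleness as momentum. Moradian and Kia [10] obtained a constant-factor gain for linear delay equations. Hannah, Feng and Yin [6] and Chow, Frommer and Szyld [3] studied whether an explicitly accelerated method tolerates delays. Closest to our construction are the linear $k$-step methods of Niethammer and Varga [12], which are tied to Varga's cyclic SOR theory [14]; see Galanis, Hadjidimos and Noutsos [5]. Their eigenvalue analysis does not cover the LCP, where the active set changes and the extrapolated iterates may be infeasible. Recent extrapolation methods for the LCP secure convergence by acceptance tests [13].

In this paper we measure overrelaxation by one number $a$, the overshoot. For symmetric H-matrices with positive diagonal elements, $1/2\le\rho<1$ and $0\le a\le1$, we show that the best worst-case rate per global iteration has the order

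$$R(a,\rho)=\sqrt{(1-\rho)(1-\rho+a)} .\tag{1.1}$$

Thus delays gain at most a constant factor in the parameter range of [1, Theorem 4.3]. On the other hand, any fixed $\beta\in(1,1.05]$, however close to one, gives a rate of order $\sqrt{1-\rho}$ as $\rho\to1$, once the delays and weights are suitably chosen. Without symmetry, the worst-case rate remains of order $1-\rho$.

To our knowledge, the law (1.1) is new even for linear systems. We do not claim to explain the timings in [1], or to outperform optimally tuned SOR.

## 2. Preliminaries

Inequalities, absolute values and the positive part $x_+$ are understood elementwise. We write $M=D+B$, where $D=diag(M)$ has positive diagonal elements. The Jacobi matrix is $H=-D^{-1}B$, and $H_L,H_U$ are its strictly lower and upper triangular parts. The spectral radius is denoted by $\mathrm{spr}(\cdot)$, and $\|x\|=(x^TDx)^{1/2}$.

For $0<\rho<1$, let $\mathcal S(\rho)$ be the class of symmetric matrices of any order with positive diagonal elements and $\mathrm{spr}(|H|)\le\rho$. These are H-matrices, and they satisfy $\mathrm{spr}(H)\le\rho$.

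**Lemma 2.1.** *Let $M$ be symmetric with $\mathrm{spr}(H)\le\rho<1$. Then $T(z)=(Hz-D^{-1}q)_+$ is a contraction with constant $\rho$ in $\|\cdot\|$. Its fixed point $z^*$ is the unique solution of the LCP.*

*Proof.* The matrix $H$ is self-adjoint for this norm, and the positive part is nonexpansive. The equation $z=T(z)$ means $\min\{z,D^{-1}(Mz+q)\}=0$. ∎

## 3. Establishment of the Method

We first recall Method II of [1]. Processor $i\in\{1,\dots,\alpha\}$ has an index set $J_i$ and a splitting $M=D+L_i+U_i+W_i$. Here $L_i$ and $U_i$ are strictly lower and upper triangular and are supported on $J_i\times J_i$. The weights $e^{(i)}_k\ge0$ vanish for $k\notin J_i$ and satisfy $\sum_ie_k^{(i)}=1$.

At iteration $p$, processor $i$ works on a subset $J_i(p)\subset J_i$. It reads $x_j=z_j^{s_j^{(i)}(p)}$, where $0\le s^{(i)}_j(p)\le p$. It then computes vectors $x',x''$ which equal $x$ outside $J_i(p)$ and which, in the rows belonging to $J_i(p)$, satisfy

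$$\begin{aligned}x'&=\big(x-\Phi_1[\gamma_1L_i(x'-x)+\omega_1(Mx+q)]\big)_+,\\ x''&=\big(x'-\Phi_2[\gamma_2U_i(x''-x')+\omega_2(Mx'+q)]\big)_+ .\end{aligned}\tag{3.1}$$

With $\bar z^{p+1,i}=\beta x''+(1-\beta)x$, the new iterate is

$$z_k^{p+1}=\sum_{i:\,k\in J_i(p)}e_k^{(i)}\bar z_k^{p+1,i}+\sum_{i:\,k\notin J_i(p)}e_k^{(i)}z_k^p .\tag{3.2}$$

Here $\gamma_1,\gamma_2\ge0$, $\omega_1,\omega_2,\beta>0$, and $\Phi_1,\Phi_2$ are positive diagonal matrices. Every $k\in J_i$ belongs to infinitely many $J_i(p)$, and $s_j^{(i)}(p)\to\infty$. We keep the compatibility hypotheses (4.6) and (4.7) of [1]:

$$|B|=|L_i|+|U_i|+|W_i|,\qquad \Phi_1,\Phi_2\le D^{-1}.\tag{3.3}$$

A *run* is any choice of $\alpha$, multisplitting, parameters and schedule with these properties. Its *overshoot* is

$$\max\{0,\ \beta-1,\ \omega_1-1,\ \omega_2-1,\ \gamma_1-\omega_1,\ \gamma_2-\omega_2\}.$$

Method I of [1] is the case $\beta=1$.

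**Method A.** Choose $\beta=1+a>1$, an odd integer $\tau\ge9$, and $\vartheta\in[0,1]$. Given $z^0\in R^n$, put $z^p=z^0$ for $p<0$ and compute

$$y^p=T(z^p),\qquad z^{p+1}=\beta y^p-a\big[(1-\vartheta)z^{p-\tau}+\vartheta z^{p-\tau-2}\big],\qquad p\ge0.\tag{3.4}$$

Method A is a run with overshoot $a$. To see this, colour the indices so that $m_{kj}=0$ for distinct indices of the same colour. Assign each colour class to two processors, with weights $1-\vartheta$ and $\vartheta$. Take $L_i=U_i=0$, $\gamma_1=\gamma_2=0$, $\omega_1=\omega_2=1$, $\Phi_1=\Phi_2=D^{-1}$ and $J_i(p)=J_i$.

Let the two processors read their own class with delays $\tau$ and $\tau+2$, respectively, with negative indices replaced by $0$. Let them read all other variables without delay. Both sweeps then return $y^p$ on the class, and (3.2) becomes (3.4). If $\vartheta=0$, one processor per colour suffices.

Put $(\tau_1,\tau_2)=(\tau,\tau+2)$, $(\nu_1,\nu_2)=(1-\vartheta,\vartheta)$, $\ell_j=\tau_j+1$ and $\ell=\ell_1$. The speed of Method A is governed by the strictly convex function

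$$h(x)=x+a\sum_{j=1}^2\nu_jx^{-\tau_j},\qquad x>0 .$$

Our condition on the parameters is:

$$h(x)=\beta\rho\ \text{ has a root in }(0,1).\tag{3.5}$$

We denote the largest such root by $r$. Without the projection and with $\vartheta=0$, the equation in (3.5) is the classical characteristic equation of [5, 12, 14].

## 4. Convergence Theories

We begin with some consequences of (3.5). Write $h'=1-\kappa$, where $\kappa(x)=a\sum_j\nu_j\tau_jx^{-\ell_j}$. Since $h(1)=\beta>\beta\rho$, the maximality of $r$ gives $h'(r)\ge0$. Hence

$$\kappa(x)\le (r/x)^{\ell},\qquad r\le x\le1.\tag{4.1}$$

For $\sigma\in(r,1)$ put

$$A_j=a\nu_j\sigma^{-\ell_j},\qquad A=A_1+A_2,\qquad \chi=\frac{\beta\rho}{h(\sigma)}=\frac{\beta\rho}{\sigma(1+A)} .$$

Then $\chi<1$, $\ a\le A\le\kappa(\sigma)/\tau\le1/9$, and $\sum_jA_j\ell_j=\kappa(\sigma)+A$.

The next two lemmas use the multiplier technique of Zames and Falb [15], with exponential weights as in Lessard, Recht and Packard [7].

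**Lemma 4.1.** *Assume (3.5). Let $\sigma\in(r,1)$ and $t\in(0,1)$ satisfy*

$$\tfrac95\,t\,\big(1-(r/\sigma)^\ell\big)\ge \ell(1-t).\tag{4.2}$$

*For $\xi=e^{i\theta}$ and $b\in[-\rho,\rho]$, put $Q=1+\sum_jA_j\xi^{\ell_j}$ and $g=\beta b\xi/(\sigma Q)$. Then*

$$\mathrm{Re}\big[(1-t\bar\xi^2)(1-g)\big]\ge c:=(1-t)(1-\chi)>0 .$$

*Proof.* Put

$$S_j=\sin^2\frac{\ell_j\theta}{2},\qquad S=\frac1A\sum_jA_jS_j,\qquad u=\frac{2AS}{1+A}\le \frac S5 .$$

Since $\mathrm{Re}\,Q=(1+A)(1-u)$, we have

$$|Q|\ge(1+A)(1-u),\qquad |Q|^2\ge(1+A)^2\big(1-\tfrac25S\big).\tag{4.3}$$

The numbers $\ell_j/2$ are integers, so $\sqrt{S_j}\le\frac12\ell_j|\sin\theta|$. Therefore

$$|\sin\ell_j\theta|=2\sqrt{S_j(1-S_j)}\le\ell_j|\sin\theta|\,(1-S_j/2).$$

As $\ell_1/\ell_2\ge5/6$, we also have $\sum_jA_j\ell_jS_j\ge\frac56S\sum_jA_j\ell_j$. It follows that

$$|\mathrm{Im}\,Q|\le(\kappa(\sigma)+A)\,|\sin\theta|\,\big(1-\tfrac5{12}S\big).$$

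Because $5/12>2/5$, this estimate and (4.3) give

$$\begin{aligned}\mathrm{Re}\big[(1-\bar\xi^2)(1-g)\big]&=2\sin^2\theta-\frac{2\beta b}{\sigma}\,\frac{\sin\theta\ \mathrm{Im}\,Q}{|Q|^2}\\ &\ge2\Big(1-\frac{\kappa(\sigma)+A}{1+A}\Big)\sin^2\theta\ \ge\ \tfrac95\,(1-\kappa(\sigma))\sin^2\theta .\end{aligned}\tag{4.4}$$

Next,

$$u\le\frac{\sum_jA_j\ell_j^2}{2(1+A)}\sin^2\theta\le\frac{\ell_2}{2}\sin^2\theta,\qquad |g|\le\frac{\chi}{1-u}\le\chi+\frac54u .$$

Since $\frac58\ell_2\le\ell$, we obtain

$$\mathrm{Re}(1-g)\ge1-\chi-\ell\sin^2\theta.\tag{4.5}$$

Add $t$ times (4.4) to $1-t$ times (4.5). By (4.1) and (4.2), the resulting coefficient of $\sin^2\theta$ is nonnegative. ∎

**Lemma 4.2.** *Let $M$ be symmetric with $\mathrm{spr}(H)\le\rho<1$, and let the hypotheses of Lemma 4.1 hold. Let (3.4) be started from arbitrary vectors $z^{-\tau-2},\dots,z^0$ within distance $\Delta$ of $z^*$. Put $w^*=Mz^*+q$. If $t\le\sigma^2$, or if $(y^p)^Tw^*=0$ for all $p\ge0$, then*

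$$\|z^p-z^*\|\le 8c^{-1}\sigma^{p-1}\Delta,\qquad p\ge0 .$$

*Proof.* After the change of variables $z\mapsto D^{1/2}z$, we may assume $D=I$. Put

$$d^p=z^p-z^*,\qquad x^p=y^p-z^*,\qquad w^p=y^p-(Hz^p-q).$$

Then $y^p\ge0$, $w^p\ge0$ and $(y^p)^Tw^p=0$. Moreover,

$$u^p:=x^p-Hd^p=w^p-w^* .$$

The numbers $F_p=(y^p)^Tw^*$ and $G_p=(z^*)^Tw^p$ are nonnegative. Set $x^{-1}=x^{-2}=0$ and $F_{-1}=F_{-2}=0$. Complementarity gives

$$(x^p)^Tu^p=-F_p-G_p,\qquad (x^{p-2})^Tu^p\ge-F_{p-2}-G_p .$$

Thus $v^p=x^p-t\sigma^2x^{p-2}$ satisfies $(v^p)^Tu^p\le-F_p+t\sigma^2F_{p-2}$. Under either alternative in the lemma,

$$\sum_{p=0}^P\sigma^{-2p}(v^p)^Tu^p\le0\qquad\text{for every }P.\tag{4.6}$$

Fix $P$ and replace $v^p$ by $0$ for $p>P$. Continue the other sequences by the linear relations

$$x^p=v^p+t\sigma^2x^{p-2},\qquad d^{p+1}=\beta x^p-a\sum_j\nu_jd^{p-\tau_j},\qquad u^p=x^p-Hd^p .$$

This changes no term with index at most $P$. Let $V,X,Z,U$ be the power series in $\zeta$, over $p\ge0$, with coefficients $v^p,x^p,d^p,u^p$. With $\zeta=\xi/\sigma$,

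$$V=(1-t\xi^2)X,\qquad QZ=\beta\zeta X+Y,\qquad U=X-HZ,$$

where

$$Y=d^0-a\sum_j\nu_j\sum_{l=1}^{\tau_j}d^{\,l-\ell_j}\zeta^l .$$

These rational functions have no poles in $|\xi|\le1$, because $t<1$ and $|Q|\ge8/9$ there. On $|\xi|=1$ we have $\|Y\|\le(1+\kappa(\sigma))\Delta\le2\Delta$.

Let $\|\cdot\|_*$ denote the root mean square over this circle. We apply Parseval's identity to (4.6), and use Lemma 4.1 in an orthonormal eigenbasis of $H$. This yields

$$0\ \ge\ \frac1{2\pi}\int_0^{2\pi}\mathrm{Re}(V^*U)\,d\theta\ \ge\ c\|X\|_*^2-\tfrac92\Delta\|X\|_* .$$

Hence $\|X\|_*\le9\Delta/(2c)$. Since $\beta\le10/9$,

$$\sigma^{-P}\|d^P\|\le\|Z\|_*\le\frac98\Big(\frac{5}{\sigma c}+2\Big)\Delta\le\frac{8\Delta}{\sigma c}.\qquad∎$$

We can now show that the projection does not worsen the convergence factor of the delayed iteration. No nondegeneracy assumption is needed.

**Theorem 4.1.** *Let $M$ be symmetric with positive diagonal elements and $\mathrm{spr}(H)\le\rho<1$. Assume (3.5), and put $\delta=\min\{\ln(1/r),\,1/(\tau+1)\}$. Then for every $q$ and $z^0$, Method A satisfies*

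$$\|z^p-z^*\|\le100\,\delta^{-3}e^{-\delta p/4}\,\|z^0-z^*\|,\qquad p\ge0,\tag{4.7}$$

*and*

$$\limsup_{p\to\infty}\|z^p-z^*\|^{1/p}\le r.\tag{4.8}$$

*If $\mathrm{spr}(H)=\rho$, equality holds in (4.8) for some $q$ and $z^0$.*

*Proof.* Take $\sigma=e^{-\delta/4}$ and $t=\sigma^2$. Since $\delta\le1/10$ and $\ell\delta\le1$,

$$t\ge0.95,\qquad 0.48\,\delta\le1-t\le\delta/2,\qquad 1-(r/\sigma)^\ell\ge1-e^{-3\ell\delta/4}\ge\ell\delta/2 .$$

So (4.2) holds. By (4.1), $h'(x)\ge1-r/x\ge x-r$ on $[r,1]$. Also $\sigma-r\ge e^{-\delta/4}-e^{-\delta}\ge2\delta/3$ and $h(\sigma)\le\beta\le10/9$. Therefore

$$1-\chi=\frac{h(\sigma)-h(r)}{h(\sigma)}\ge\frac9{10}\cdot\frac{(\sigma-r)^2}{2}\ge\frac{\delta^2}{5}.$$

Thus $c\ge0.096\,\delta^3$, and Lemma 4.2 gives (4.7).

In particular, $Hz^p-D^{-1}q\to z^*-D^{-1}w^*$. This limit is negative wherever $w^*$ is positive. Hence $(y^p)^Tw^*=0$ from some index $p_0$ on. For any $\sigma\in(r,1)$, condition (4.2) holds when $t$ is close enough to one. The second alternative of Lemma 4.2, applied from $p_0$, gives $\|z^p-z^*\|=O(\sigma^p)$. This proves (4.8).

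Finally, let $b\in\{\rho,-\rho\}$ be an eigenvalue of $H$. Choose $q$ so that $z^*>0$, and let $z^0-z^*$ be a small eigenvector for $b$. By (4.7), the projection is never active. With $\tilde Q(\zeta)=1+a\sum_j\nu_j\zeta^{\ell_j}$, the recurrence gives

$$\sum_{p\ge0}(z^p-z^*)\zeta^p=\frac{\tilde Q(\zeta)-\beta\zeta}{(1-\zeta)\big(\tilde Q(\zeta)-\beta b\zeta\big)}\,(z^0-z^*).$$

Since $\tilde Q$ is even, the denominator vanishes at $\zeta=\mathrm{sign}(b)/r$. The numerator equals $\beta(b-1)\zeta\neq0$ there. So the radius of convergence is at most $1/r$. ∎

We next choose the parameters so that $r$ is a double root. In part (2) below, $\beta$ is Varga's relaxation factor for $(\tau+1)$-cyclic SOR [14].

**Theorem 4.2.** (1) *Let $0<a\le1/20$ and $0.98\le\rho<1$. There are an odd $\tau$ with $9\le\tau<1/a$ and a weight $\vartheta$, depending only on $a$ and $\rho$, for which (3.5) holds and*

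$$\ln\frac1r\ge\max\left\{1-\rho,\ \sqrt{\frac{2a(1+a)(1-\rho)}{1+3a}}\right\}.\tag{4.9}$$

(2) *Let $0<\rho<1$, let $\tau\ge9$ be odd, and let $\vartheta=0$. The equation*

$$\tau(\beta-1)=\Big(\frac{\tau\beta\rho}{\tau+1}\Big)^{\tau+1}$$

*has a root $\beta\in(1,1+1/\tau)$. For this $\beta$, condition (3.5) holds with $r=\tau\beta\rho/(\tau+1)$, and $\ln(1/r)\ge\sqrt{2(1-\rho)/(\tau+1)}$.*

*Proof.* Suppose first that $h(r)=\beta\rho$ and $h'(r)=0$ for some $r<1$. Let $L$ be the largest $\ell_j$ with $\nu_j>0$. For $r\le x\le1$,

$$h'(x)\le1-(r/x)^L\le \frac Lx\ln\frac xr .$$

Integration over $[r,1]$ gives

$$\beta(1-\rho)\le\tfrac L2\ln^2(1/r).\tag{4.10}$$

For (1), regard $\min_{0<x\le1}h(x)$ as a function of the mean delay $\tau+2\vartheta\in[9,\infty)$. It is continuous, because $h(x)\ge a/x$ confines the minimizer to $[a/\beta,1]$. At mean delay $9$ it is at most

$$h(0.92)\le0.92+2.12a\le0.98(1+a)\le\beta\rho .$$

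At mean delays of at least $1/a$ it equals $\beta$, since then $h'(1)\le0$. So it equals $\beta\rho$ at some mean delay below $1/a$. The minimizer is then a double root $r<1$, and (4.10) applies with $L\le3+1/a$. Moreover, $\beta\rho=h(r)\ge r+a$ implies $r\le\rho$. This proves (4.9).

For (2), the root exists by the intermediate value theorem. Substitution shows $h(r)=\beta\rho$ and $h'(r)=0$, and (4.10) applies with $L=\tau+1$. ∎

We turn to arbitrary runs. The following lemma limits the speed at which they transport information. Its use of a weight vector is in the spirit of Combes and Thomas [4] and Lieb and Robinson [8].

**Lemma 4.3.** *Let $0\le a\le1$, $z^0\ge0$ and $w=D^{-1}(Mz^0+q)$. Put $f_k=0$ if $\min\{z_k^0,w_k\}=0$, and $f_k=|w_k|$ otherwise. Suppose that a vector $v>0$ and numbers $\eta\ge0$, $K\ge1$ satisfy*

$$|H|v+f\le(1+\eta)v,$$

$$\big(I-(1+2a)|H_L|\big)^{-1}v\le Kv,\qquad \big(I-(1+2a)|H_U|\big)^{-1}v\le Kv .$$

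*Then every run with overshoot at most $a$ satisfies*

$$|z^p-z^0|\le\Gamma^pv,\qquad \Gamma=e^{(8K+2)(a+\eta)} .$$

*Proof.* Consider a forward sweep whose input satisfies $|x-z^0|\le Cv$, with $C\ge1$. Put $d=x-z^0$ and $d'=x'-z^0$.

By (3.3), the elements of $L_i$ have the form $t_{kj}m_{kj}$, with $0\le t_{kj}\le1$ and $t_{kj}=0$ for $j\ge k$. For an updated index $k$, put $\omega=\omega_1(\Phi_1D)_{kk}$ and $\gamma=\gamma_1(\Phi_1D)_{kk}$. Then $\omega\le1+a$ and $\gamma\le\omega+a$. By (3.1), $x'_k$ is the positive part of

$$z_k^0-\omega w_k+(1-\omega)d_k+\sum_j(\omega-\gamma t_{kj})H_{kj}d_j+\sum_j\gamma t_{kj}H_{kj}d_j' .$$

We have

$$|(z^0_k-\omega w_k)_+-z_k^0|\le\omega f_k,\qquad |\omega-\gamma t_{kj}|+\gamma t_{kj}\le\omega+2a .$$

With $\psi=(|d'|-Cv)_+$, it follows that

$$\begin{aligned}|d_k'|&\le C|1-\omega|v_k+C(\omega+2a)(|H|v+f)_k+(1+2a)(|H_L|\psi)_k\\&\le C\big(1+4(a+\eta)\big)v_k+(1+2a)(|H_L|\psi)_k .\end{aligned}$$

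At indices that are not updated, $\psi_k=0$. Hence

$$\big(I-(1+2a)|H_L|\big)\psi\le4C(a+\eta)v .$$

The matrix on the left has a nonnegative inverse, so $|d'|\le C\big(1+4K(a+\eta)\big)v$.

The backward sweep is estimated in the same way. The extrapolation enlarges the bound by at most the factor $\beta+|1-\beta|\le1+2a$, and (3.2) is a convex combination. The total factor is at most $\Gamma$. If the assertion holds up to index $p$, every vector read at iteration $p$ satisfies the input bound with $C=\Gamma^p$. The lemma follows by induction. ∎

Define the best error reduction that can be guaranteed after $p$ iterations by

$$\mathcal E_p(a,\rho)=\sup_{M\in\mathcal S(\rho),\ q,\ z^0\ne z^*}\ \ \inf_{\text{runs with overshoot}\,\le\,a}\ \frac{\|z^p-z^*\|}{\|z^0-z^*\|}.$$

The run may depend on $M$, $q$, $z^0$ and $p$, and it may use any number of processors.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for $1/2\le\rho<1$, $0\le a\le1$ and all $p\ge0$,*

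$$\tfrac14\,e^{-CRp}\ \le\ \mathcal E_p(a,\rho)\ \le\ CR^{-3}e^{-Rp/20},\qquad R=\sqrt{(1-\rho)(1-\rho+a)} .$$

*The upper bound is achieved by Method A or by the projected Jacobi method, with parameters depending only on $a$ and $\rho$.*

*Proof.* Put $\lambda=1-\rho$.

*Upper bound.* If $a\le\lambda$ or $\lambda\ge1/50$, then $R\le\sqrt{51}\,\lambda$. The projected Jacobi method has overshoot $0$ and suffices, by Lemma 2.1.

Otherwise put $a'=\min\{a,1/20\}$, so that $\lambda\le a'$ and $\lambda+a\le21a'$. Apply Theorem 4.2(1) with $a'$. Then $\ln(1/r)\ge\sqrt{a'\lambda}$ and $1/(\tau+1)\ge\frac{20}{21}a'$. Hence $\delta\ge\frac{20}{21}\sqrt{a'\lambda}\ge R/5$, and (4.7) gives the claim.

*Lower bound.* As in the classical lower bounds for gradient methods [11], we use a long path. Its vertices are $j=1,\dots,n$. Take $D=I$, $H_{j,j\pm1}=\rho/2$, and all other elements of $H$ zero. Then $M\in\mathcal S(\rho)$. For the sweeps, order the odd vertices before the even ones, so that $|H_L|^2=|H_U|^2=0$.

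Let $z^0=0$, $q_1=-\rho/2$ and $q_j=0$ for $j>1$. The solution is

$$z_j^*=\frac{\sinh((n+1-j)\theta_0)}{\sinh((n+1)\theta_0)},\qquad \cosh\theta_0=\frac1\rho .$$

Here $0<\theta_0\le2\sqrt\lambda$. Also $z^*_j\le e^{-\theta_0j}$, and $z_j^*\to e^{-\theta_0j}$ as $n\to\infty$.

For $\theta\ge2\theta_0$, Lemma 4.3 applies with

$$v_j=e^{-\theta j},\qquad \eta=\cosh\theta-1,\qquad K=1+3\cosh\theta .$$

Consequently every run with overshoot at most $a$ satisfies $|z_j^p|\le\frac12e^{-\theta_0j}$ for

$$j\ge m:=\Big\lceil\frac{p\ln\Gamma+\ln2}{\theta-\theta_0}\Big\rceil .$$

The number $m$ depends neither on $n$ nor on the run. Thus

$$\mathcal E_p(a,\rho)^2\ge\frac{\sum_{j=m}^n\big(z_j^*-\frac12e^{-\theta_0j}\big)_+^2}{\sum_{j\ge1}e^{-2\theta_0j}} .$$

Letting $n\to\infty$, we obtain

$$\mathcal E_p(a,\rho)\ge\tfrac12e^{-\theta_0(m-1)}\ge\tfrac14\exp\Big(-\frac{\theta_0\ln\Gamma}{\theta-\theta_0}\,p\Big).\tag{4.11}$$

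Choose $\theta=4\sqrt{\lambda+a}$. Since $\theta<5$, we have $\ln\Gamma\le C(\lambda+a)$ with an absolute constant $C$. Moreover $\theta_0/(\theta-\theta_0)\le\sqrt{\lambda/(\lambda+a)}$. The lower bound follows. ∎

The proof of the lower bound remains valid if the projections are omitted, so the same law holds for linear systems.

**Remark 4.1.** The parameter range of [1, Theorem 4.3] implies $\gamma_l\le\omega_l\le2/(1+\rho)$ for $l=1,2$, and $\beta<2/(1+\rho^2)$. Its overshoot is at most $2(1-\rho)$, so that $R\le\sqrt3(1-\rho)$. Within that range, no multisplitting or schedule improves the worst-case Jacobi rate by more than a constant factor.

**Remark 4.2.** Symmetry cannot simply be dropped. In the example above, take instead $H_{j,j-1}=\rho$, $H_{j,j+1}=0$ and $q_1=-\rho$. Then $M$ is an M-matrix and $z_j^*=\rho^j$. Each sweep advances the support by at most two vertices, so $z^p_j=0$ for $j>4p$. As $n\to\infty$, this gives the lower bound $\rho^{4p}$ for the relative error of every run, whatever its overshoot.

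**Remark 4.3.** We have not determined the best constant in the rate. Consider runs with $\omega_1=\omega_2=1$, $\Phi_1=\Phi_2=D^{-1}$, $\beta=1+a$, and each $J_i$ contained in one colour class. Both sweeps then return $T(x)$, so (4.11) holds for these runs with $\Gamma=\beta\cosh\theta+a$. Take $\theta=2\sqrt a$, and let $a\to0$ and $(1-\rho)/a\to0$. The rate in (4.11) becomes $(2+o(1))\sqrt{2a(1-\rho)}$, which is twice the asymptotic rate guaranteed by (4.9).

## 5. Results for the Test Problem

The experiments in [1] use the five-point matrix on an $\tilde n\times\tilde n$ grid in the natural ordering, with an alternating vector $q$. We take $q_k=(-1)^{k+1}$. Here $D=4I$ and $\mathrm{spr}(|H|)=\rho=\cos(\pi/(\tilde n+1))$. Our starting vector differs from the constant vector $40$ used in [1] by $1/4$ in each element.

**Theorem 5.1.** *Let $\tilde n\ge128$ be even, $0\le a\le1/4$, and $z_k^0=40-q_k/4$. Let $P$ be the least number of iterations in which some run with overshoot at most $a$ reduces the error norm by a factor of three. Then, with absolute constants $c_0,C_0>0$,*

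$$\frac{c_0\,\tilde n^2}{\sqrt{1+a\tilde n^2}}\ \le\ P\ \le\ \frac{C_0\,\tilde n^2\ln\tilde n}{\sqrt{1+a\tilde n^2}} .$$

*Four processors suffice for the upper bound.*

*Proof.* The upper bound follows from Theorem 4.3, since the grid has a colouring with two colours.

For the lower bound, let $u$ equal $1/2$ where $q_k=-1$, and $0$ elsewhere. Since $\tilde n$ is even, $q$ is constant along grid columns, and $T(u)\le u$. The map $T$ is isotone, so Lemma 2.1 gives $0\le z^*\le u$.

Extend $q$ and $z^0$ periodically to the whole lattice. The extension of $z^0$ solves the five-point equation with right-hand side $-q$. So $f_k$ in Lemma 4.3 is one quarter of the sum of the extended values at the neighbours of $k$ outside the grid.

Put $\theta=\max\{\sqrt a/4,\,16/\tilde n\}\le1/8$ and

$$v(i,j)=41\big(e^{-\theta i}+e^{-\theta(\tilde n+1-i)}+e^{-\theta j}+e^{-\theta(\tilde n+1-j)}\big).$$

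At the outside neighbours, $v\ge41$ exceeds the extension of $z^0$. Hence

$$|H|v+f\le\tfrac12(1+\cosh\theta)v\le(1+\theta^2)v .$$

Furthermore $(1+2a)|H_L|v\le\frac34e^\theta v\le\frac78v$, and the same holds for $H_U$. Lemma 4.3 therefore applies with $\eta=\theta^2$ and $K=8$. Since $a\le16\theta^2$, it gives $\ln\Gamma\le1122\,\theta^2$.

Let $p\le\tilde n/(18000\,\theta)$. On the central square $\tilde n/4\le i,j\le3\tilde n/4$,

$$|z^p-z^0|\le164\,e^{\theta\tilde n/16-\theta\tilde n/4}\le164\,e^{-3}<9 .$$

So $z^p-z^*>30$ at no fewer than $\tilde n^2/4$ points, whereas $|z^0-z^*|\le41$ everywhere. The relative error exceeds $15/41>1/3$. Since $\theta\le16\sqrt{1+a\tilde n^2}/\tilde n$, the lower bound follows. ∎

As an illustration, obtained from the formulas and not from experiments, take the grid size $\tilde n=80$ of [1] and $\beta=1.05$. Without delays, (3.4) reduces a small error along the lowest eigenvector, for a problem with $z^*>0$, only by the factor $1-\beta(1-\rho)$. This is a rate below $8\times10^{-4}$. With the delays of Theorem 4.2(1), the asymptotic rate exceeds $8\times10^{-3}$ for every $q$ and $z^0$.

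With two processors, $\tau=9$ and $\beta$ as in Theorem 4.2(2), the corresponding ratio of rates grows at least in proportion to $\tilde n$. Hence, at equal parameters, the gain from delayed information is not bounded by any function of the number of processors.
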